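# A SHORT PROOF OF THE POWER PENALTY ERROR BOUND FOR STRONGLY MONOTONE LINEAR COMPLEMENTARITY PROBLEMS OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of the $O(\mu^{-k})$ error bound of Zhai, Li, Meng, Kong and Tao for the power penalty method for strongly monotone linear complementarity problems over symmetric cones. The proof applies the monotonicity of the penalty term once, at an explicit shift of the exact solution. It needs neither the Z-property nor simplicity of the algebra, and its constant is asymptotically attained by positive multiples of the identity.

**Key words:** *symmetric cone, linear complementarity problem, power penalty method, strong monotonicity, error bound*

**Mathematics Subject Classification:** *17C20, 65K10, 90C33*

## 1 Introduction

In this paper, we study the power penalty method for the linear complementarity problem over a symmetric cone (SCLCP, see Section 2). The method replaces the problem by a nonlinear equation with a penalty parameter $\mu$ and an exponent $1/k$. Zhai, Li, Meng, Kong and Tao [12, Theorem 3.9] proved that the resulting error is $O(\mu^{-k})$ for a strongly monotone Z-transformation on a simple Euclidean Jordan algebra.

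Their theorem extends work of Wang and Yang [11] on the nonnegative orthant. Rates without a Z-type condition are known for the orthant (Huang and Wang [6]) and for second-order cones (Hao, Wan and Chi [5]; see also [4]). To our knowledge, the earlier proofs share one plan. An a priori estimate, obtained from Hölder's inequality or from boundedness of the penalized solutions, shows that the penalized solution is nearly feasible. A second argument uses the variational inequality to turn this into an error bound. In [12], these steps are Lemma 3.7 and Theorem 3.8, and an equivalence of norms then gives the final rate.

We show that both steps can be omitted. Let $x^*$ be the exact solution and $y^*$ its complementary slack. At the point $x^*-(y^*/\mu)^k$, the penalty term equals $y^*$ exactly. Monotonicity between this point and the penalized solution gives the error bound at once. Thus the only lemma we need is the monotonicity property that [12] already requires for unique solvability, and we prove it by a single identity. The argument applies to every strongly monotone linear transformation on every Euclidean Jordan algebra.

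The ingredients are classical. The value of the penalty term at the shifted point comes from Moreau's decomposition [8]. For $k=1$, it is the familiar augmented Lagrangian form of complementarity, which Burman, Hansbo, Larson and Stenberg [1] combine with monotonicity to analyze a finite element method for the obstacle problem. Our contribution is the use of the shift $(y^*/\mu)^k$ to obtain the power penalty bound for every $k>0$.

## 2 Preliminaries

This section fixes the notation. The facts on Jordan algebras are from Chapter III of Faraut and Korányi [3].

### 2.1 Euclidean Jordan algebras

Let $V$ be a Euclidean Jordan algebra of rank $r$ with identity $e$, inner product $\langle x,y\rangle=\operatorname{trace}(x\circ y)$ and induced norm $\|\cdot\|_2$. Its cone of squares $K$ is closed, convex and self-dual. In particular,

$$\langle x,y\rangle\ge 0\quad\text{for all }x,y\in K. \tag{2.1}$$

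The members of a Jordan frame $\{c_1,\dots,c_r\}$ lie in $K$, are orthonormal, and sum to $e$.

**Theorem 2.1** (Spectral decomposition, [3, Theorem III.1.2])**.** *Every $z\in V$ can be written as $z=\sum_{i=1}^r\lambda_ic_i$ with a Jordan frame $\{c_i\}$ and real numbers $\lambda_i$, the eigenvalues of $z$.*

We have $z\in K$ exactly when all $\lambda_i\ge0$. For a real function $f$ defined at the eigenvalues, the element $f(z):=\sum_i f(\lambda_i)c_i$ does not depend on the chosen decomposition. This defines $z^\alpha\in K$ for $z\in K$ and $\alpha>0$. With $t^\pm:=\max\{\pm t,0\}$, it also defines $z^+$ and $z^-$ for every $z\in V$. As usual, $z^+$ is the point of $K$ nearest to $z$, and $z^-=z^+-z$.

### 2.2 Nonlinear Penalized Equation

Let $\mathcal M:V\to V$ be linear, with adjoint $\mathcal M^T$ and operator norm $\|\mathcal M\|$, and let $q\in V$. The SCLCP asks for $x\in V$ with

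$$x\in K,\qquad y=\mathcal M(x)+q\in K,\qquad \langle x,y\rangle=0. \tag{2.2}$$

For $\mu>0$ and $k>0$, the penalized equation, which is (2.6) in [12], reads

$$\mathcal M(x)+q=P(x),\qquad\text{where } P(x):=\mu\,(x^-)^{1/k}. \tag{2.3}$$

The transformation $\mathcal M$ is *strongly monotone* with modulus $a_0>0$ when

$$\langle x,\mathcal M(x)\rangle\ge a_0\|x\|_2^2\quad\text{for all }x\in V.$$

It is a *Z-transformation* when $\langle\mathcal M(x),y\rangle\le0$ for all orthogonal $x,y\in K$. We use this last notion only to compare constants in Remark 3.7.

## 3 Main Results

Throughout this section, $V$ is any Euclidean Jordan algebra, $q\in V$, $\mu>0$, $k>0$, and $\mathcal M$ **is strongly monotone with modulus $a_0$**. The following example suggests the shift used in the main proof.

**Example 3.1.** Let $\mathcal M=a_0I$ and $q=\sum_i\gamma_ic_i$. Then $x^*=q^-/a_0$ solves (2.2), with slack $y^*=q^+$. Equation (2.3) is solved by $x_\mu^*=x^*-\sum_it_ic_i$, where $t_i\ge0$ and $a_0t_i+\mu t_i^{1/k}=\gamma_i^+$. As $\mu\to\infty$, we have $t_i\to0$ and $\mu^kt_i=(\gamma_i^+-a_0t_i)^k\to(\gamma_i^+)^k$. Hence

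$$\mu^k(x^*-x_\mu^*)\to(y^*)^k.$$

We need one lemma.

**Lemma 3.2.** *For all $x,z\in V$, we have $\langle x-z,P(x)-P(z)\rangle\le0$.*

*Proof.* Let $\varphi(t)=\mu(t^-)^{1/k}$, and take spectral decompositions $x=\sum_i\alpha_ic_i$ and $z=\sum_j\beta_jd_j$. Since $\sum_j\langle c_i,d_j\rangle=\langle c_i,e\rangle=1$, and likewise $\sum_i\langle c_i,d_j\rangle=1$, expanding both sides shows that

$$\langle x-z,P(x)-P(z)\rangle=\sum_{i,j}(\alpha_i-\beta_j)\big(\varphi(\alpha_i)-\varphi(\beta_j)\big)\langle c_i,d_j\rangle .$$

Every term is nonpositive, because $\varphi$ is nonincreasing and $\langle c_i,d_j\rangle\ge0$ by (2.1). □

**Remark 3.3.** For simple algebras, this statement is [12, Lemma 3.3] up to a change of sign; see also [7] on monotone Löwner operators. The double sum is borrowed from the usual proof of Klein's trace inequality for matrices (see, e.g., [9]). It replaces the von Neumann type eigenvalue inequality used in [12].

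For completeness, we check that both problems are uniquely solvable, by the standard argument also used in [12, Theorem 3.5]. The proof of the error bound does not depend on this step.

**Theorem 3.4.** *If $\mathcal M$ is strongly monotone, then each of (2.2) and (2.3) has exactly one solution.*

*Proof.* By [2, Theorem 2.3.3], if $D\subseteq V$ is nonempty, closed and convex, and $F:D\to V$ is continuous and strongly monotone, then exactly one $x\in D$ satisfies $\langle w-x,F(x)\rangle\ge0$ for all $w\in D$. For (2.2), take $D=K$ and $F(x)=\mathcal M(x)+q$. For (2.3), take $D=V$ and $F(x)=\mathcal M(x)+q-P(x)$, which is strongly monotone by Lemma 3.2.

To see that $P$ is continuous, note that $\|P(z)-g(z)\|_2\le\sqrt r\max_{|t|\le R}|\varphi(t)-g(t)|$ for every polynomial $g$ and $\|z\|_2\le R$. By the Weierstrass theorem, $P$ is therefore a locally uniform limit of polynomial maps. □

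We now prove the main theorem.

**Theorem 3.5.** *Let $\mathcal M$ be a strongly monotone linear transformation, with modulus $a_0$, on a Euclidean Jordan algebra. Let $x^*$ solve (2.2), and put $y^*=\mathcal M(x^*)+q$. Then, for all $\mu>0$ and $k>0$, the solution $x_\mu^*$ of (2.3) satisfies*

$$\|x^*-x_\mu^*\|_2\le\frac{C_0}{\mu^k},\qquad C_0:=\frac{\|\mathcal M^T((y^*)^k)\|_2}{a_0}. \tag{3.1}$$

*Proof.* Write $y^*=\sum_j\beta_jd_j$ and put $v=(y^*/\mu)^k\in K$. The terms of $\sum_j\beta_j\langle x^*,d_j\rangle=\langle x^*,y^*\rangle=0$ are nonnegative, so each vanishes, and therefore $\langle x^*,v\rangle=0$. It follows that

$$\|w-(x^*-v)\|_2^2=\|w-x^*\|_2^2+2\langle w,v\rangle+\|v\|_2^2,$$

which by (2.1) is minimized over $w\in K$ at $w=x^*$. Thus $(x^*-v)^+=x^*$ and $(x^*-v)^-=v$, so

$$P(x^*-v)=\mu v^{1/k}=y^*=\mathcal M(x^*)+q. \tag{3.2}$$

Let $h=x_\mu^*-x^*$. By (2.3) and (3.2), $P(x_\mu^*)-P(x^*-v)=\mathcal M(h)$. Lemma 3.2 at these two points gives $\langle h+v,\mathcal M(h)\rangle\le0$. Hence

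$$a_0\|h\|_2^2\le\langle h,\mathcal M(h)\rangle\le-\langle v,\mathcal M(h)\rangle\le\|\mathcal M^T(v)\|_2\,\|h\|_2 .$$

Since $v=\mu^{-k}(y^*)^k$, this proves (3.1). □

The constant $C_0$ does not depend on $\mu$, so Theorem 3.5 contains [12, Theorem 3.9]. It also contains the $O(\mu^{-k/2})$ bound of [12, Theorem 3.8], where $\mu>1$. The next two remarks concern only the size of the constant.

**Remark 3.6.** In Example 3.1, $\mu^k\|x^*-x_\mu^*\|_2\to\|(y^*)^k\|_2=C_0$. Taking $q^+\neq0$, we see that the exponent in (3.1) cannot be increased in general, and that $C_0$ cannot be multiplied by a fixed factor less than one.

The constant can also be bounded by the data alone. From $a_0\|x^*\|_2^2\le\langle x^*,\mathcal M(x^*)\rangle=-\langle x^*,q\rangle$ we get $\|x^*\|_2\le\|q\|_2/a_0$. Together with $\|(y^*)^k\|_2\le\sqrt r\,\|y^*\|_2^k$, this gives

$$C_0\le\sqrt r\,\frac{\|\mathcal M\|}{a_0}\Big(1+\frac{\|\mathcal M\|}{a_0}\Big)^k\|q\|_2^k .$$

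**Remark 3.7.** Under the hypotheses of [12], $C_0$ is no larger than the constant $C''$ produced by the proof there. Let $\|z\|_s$ denote the $\ell_s$-norm of the eigenvalues of $z$, let $p=1+1/k$, and let $d$ be the constant with $\|\cdot\|_2\le d\|\cdot\|_p$ used in [12]. By its definition, $C''\ge d\,(1+\|\mathcal M\|/a_0)\|q\|_{k+1}^k$.

Since $\langle x^*,(y^*)^k\rangle=0$, the Z-property gives $\langle\mathcal M(x^*),(y^*)^k\rangle\le0$. Hölder's inequality $\langle x,z\rangle\le\|x\|_{k+1}\|z\|_p$ (see [10, Theorem 4.2]) and the identity $\|(y^*)^k\|_p=\|y^*\|_{k+1}^k$ then yield

$$\|y^*\|_{k+1}^{k+1}=\langle y^*,(y^*)^k\rangle\le\langle q,(y^*)^k\rangle\le\|q\|_{k+1}\|y^*\|_{k+1}^k .$$

Thus $\|y^*\|_{k+1}\le\|q\|_{k+1}$, and $C_0\le d\,(\|\mathcal M\|/a_0)\|q\|_{k+1}^k\le C''$.

## 4 Conclusion

We have derived the $O(\mu^{-k})$ error bound for strongly monotone SCLCPs from one comparison, between the penalized solution and the point $x^*-(y^*/\mu)^k$. The proof uses no a priori estimate of the penalized solution, no von Neumann or Hölder inequality, and no equivalence of norms. It recovers the theorem of [12] with a constant that is no larger, and it remains valid without the Z-property and without simplicity of the algebra.
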